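# LOWER BOUNDS ON THE TYPICAL SIZE AND THE DIAMETER OF RANDOM LINEAR PROGRAMS WITH MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the linear program

$$P:\ \text{Max } cx\quad\text{subject to } Ax\le b,$$

with $d$ variables and $n$ constraints, given that it is feasible. The constraints are independent, identically distributed, symmetric in sign and in general position, and each right-hand side has a density given its row of $A$. As $n\to\infty$, the expected number of vertices is known to tend to $2^d$.

We prove two lower bounds in this limit, valid for every such distribution. For large $d$, the feasibility set has at least $\exp(\kappa\sqrt d)$ vertices with probability at least $3/4$, where $\kappa>0$ is an absolute constant. For every $d\ge2$, its expected diameter is at least $\sqrt d/\pi$.

Both bounds also hold for the typical cell of any nondegenerate stationary Poisson hyperplane tessellation. We construct such tessellations in which the typical cell has only $\exp(O(d^{2/3}\log^2d))$ vertices, with probability tending to one.

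## INTRODUCTION

An expected value need not describe the linear programs that a random generator actually produces. Adler and Berenguer [1] computed the expected face numbers of the feasibility set under assumptions of independence, symmetry and continuity alone. With many constraints, these numbers approach those of a $d$-cube, as Cover and Efron [3] had found for random cones. A mean of $2^d$ vertices could, however, come from exponentially rare programs, with nearly all the others having few vertices and a diameter of two or three. Among the questions left open in [1] are the fluctuations of the face numbers and the expected diameter.

In this paper we ask how much of the size of the cube is forced on an ordinary program. We work in the same limit of many constraints, with identically distributed rows whose right-hand sides have a density. For every such distribution, the median number of vertices is at least $\exp(\kappa\sqrt d)$ when $d$ is large, and the expected diameter is at least $\sqrt d/\pi$. No moment or isotropy condition is needed.

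The proof applies equally to Poisson hyperplane tessellations, whose typical cell also has $2^d$ vertices on average. For these we give an example in which the median is at most $\exp(d^{2/3+o(1)})$. So for tessellations, the best bound on the median that is independent of the distribution is a stretched exponential, with exponent between $1/2$ and $2/3$.

Earlier work on these models deals mostly with moments. Hug and Schneider [8] computed second moments for isotropic random cones, and Kabluchko, Temesvari and Thäle [9] identified the limit of these cones with the isotropic Poisson cell. Schneider [13] found sharp bounds on the variance of the number of vertices of a Poisson cell, over all distributions of directions. His upper bound is exponentially larger than the squared mean, so it does not locate the median. Deza, Terlaky and Zinchenko [4] studied how large the average diameter in an arrangement can be. Lower bounds that hold with high probability are known in particular rotation-invariant models of a different kind, for face numbers [11] and for diameters [2]. We know of no earlier bound, valid for all the distributions considered here, that is superpolynomial for the median or a positive power of $d$ for the diameter.

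Our method is to use the objective function as a probe. In Section 1 we choose a Gaussian objective for which many dual variables, of order $\sqrt d$ or more, are close to changing sign. In Section 2 we show by counting in the arrangement that this cannot happen if most cells are small.

## NOTATION AND DEFINITIONS

Throughout, $d\ge2$. We write $|x|$ for the Euclidean norm, and $[u_1,\dots,u_k]$ for the $k$-dimensional volume of the parallelepiped spanned by $u_1,\dots,u_k$. Logarithms are natural unless a base is shown. A *Gaussian measure* is always centered and nondegenerate.

For a polyhedron $X$, the number of vertices is $f_0(X)$, and $\operatorname{diam}X$ is the diameter of its graph of vertices and bounded edges. The *cells* of a $d$-arrangement are its closed $d$-faces. The *normal cone* of a cell at a vertex is the set of objectives maximized over the cell at that vertex.

A *direction measure* is a finite measure $\varphi$ on the unit sphere of $\mathbb R^d$ that is not concentrated on a hyperplane through the origin. We put $Z_0=1$ and

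$$Z_k=\int[u_1,\dots,u_k]\,d\varphi(u_1)\cdots d\varphi(u_k).$$

A *$\varphi$-basis* is a random tuple $U=(u_1,\dots,u_d)$ with density $[u_1,\dots,u_d]/Z_d$ with respect to $\varphi^d$.

Proofs end with □. Known results quoted without proof end with ▮.

## 1. RANDOM BASES AND RANDOM OBJECTIVES

### 1.0 Introduction

In this section we look at a single vertex of the arrangement. We find the distribution of the $d$ normals at that vertex, and then study the signs of the coefficients of a random objective in that basis.

### 1.1 The Constraints

Let $X_n=\{x\mid Ax\le b\}$, where $A$ has rows $a_1,\dots,a_n\in\mathbb R^d$.

**Assumption 1:** The pairs $(a_i,b_i)$ are independent, with a common distribution that does not depend on $n$.

**Assumption 2:** $\operatorname{Prob}[a_1\cdot x=0]=0$ for every $x\ne0$, and $b_1$ has a conditional density $g(\cdot\mid a_1)$.

**Assumption 3:** $(a_1,b_1)$ and $-(a_1,b_1)$ have the same distribution.

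These assumptions hold in the model of [1] whenever the rows are identically distributed and $b_1$ has a density. They also allow dependence within a row. By Assumption 2, with probability one every $d$ of the supporting hyperplanes meet in a single point, and no $d+1$ of them meet.

**Lemma 1.1.1:** Let $v$ be the common point of the first $d$ hyperplanes, and let $U=(a_i/|a_i|)_{i\le d}$. For almost every value $x$ of $v$ there is a direction measure $\varphi_x$ such that, given $v=x$, $U$ is a $\varphi_x$-basis.

**Proof:** Let $\nu$ be the distribution of $a_1$. The substitution $b_i=a_i\cdot x$ shows that $(a_1,\dots,a_d,v)$ has the distribution

$$[a_1,\dots,a_d]\prod_{i=1}^d\Big(g(a_i\cdot x\mid a_i)\,d\nu(a_i)\Big)\,dx .$$

Let $\varphi_x$ be the image of $|a|\,g(a\cdot x\mid a)\,d\nu(a)$ under $a\mapsto a/|a|$. It is finite for almost every $x$, since

$$\int_{|x|\le R}|a|\,g(a\cdot x\mid a)\,dx\le(2R)^{d-1}.$$

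The distribution of $(U,v)$ is $[u_1,\dots,u_d]\,d\varphi_x^d\,dx$. In particular, the density of $v$ at $x$ is the number $Z_d$ belonging to $\varphi_x$. Where it is positive, $\varphi_x$ is not concentrated on a hyperplane. □

### 1.2 The Choice of Coordinates

A direction measure is *isotropic* if it has mass one and $\int(u\cdot x)^2d\varphi(u)=|x|^2/d$ for all $x$. The following normalization is due to Petty [10]; see also [5].

**Lemma 1.2.1:** Let $U$ be a $\varphi$-basis. There are an invertible matrix $T$ and an isotropic $\varphi'$ such that $(Tu_j/|Tu_j|)_{j\le d}$ is a $\varphi'$-basis.

**Proof:** We have $\int|Tu|\,d\varphi\ge\|T\|\min_{|w|=1}\int|u\cdot w|\,d\varphi$, and the last minimum is positive. Hence $\int|Tu|\,d\varphi$ attains a minimum over $\det T=1$. For a minimizer $T$, let $\varphi'$ be the image of $|Tu|\,d\varphi(u)$ under $u\mapsto Tu/|Tu|$, scaled to have mass one.

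Replacing $T$ by $e^{tS}T$ and differentiating at $t=0$ gives $\int u\cdot Su\,d\varphi'(u)=0$ for every symmetric $S$ of trace zero. Thus $\varphi'$ is isotropic. The claim about the basis follows from $[Tu_1,\dots,Tu_d]=[u_1,\dots,u_d]$. □

The next lemma collects the formula for the intrinsic volumes $V_k$ of a zonoid and a case of the Aleksandrov–Fenchel inequality. Both can be found in Schneider [12], Sections 5.3 and 7.3.

**Lemma 1.2.2:** The convex body with support function $\frac12\int|u\cdot x|\,d\varphi(u)$ has $V_k=Z_k/k!$. Every convex body in $\mathbb R^d$ satisfies $V_{d-1}^2\ge\frac{\pi d}{2(d-1)}V_dV_{d-2}$. Consequently,

$$Z_dZ_{d-2}\le\frac2\pi Z_{d-1}^2 .\qquad ▮$$

For a basis $U$, let $\tau_j\in(0,1]$ be the distance from $u_j$ to the span of the other vectors. For $j\ne l$, project $u_j$ and $u_l$ onto the plane orthogonal to the other $d-2$ vectors, and let $D_{jl}$ be the area of the parallelogram spanned by the projections.

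**Lemma 1.2.3:** Let $\varphi$ be isotropic, let $U$ be a $\varphi$-basis, and put $\rho=Z_{d-1}/Z_d$. Then

$$\sum_j\mathbb E\tau_j=\rho\ge\sqrt d,\qquad\sum_{j\ne l}\mathbb ED_{jl}\le\frac4\pi\rho^2 ,$$

where the second sum is over ordered pairs.

**Proof:** We have $[u_1,\dots,u_d]=\tau_1[u_2,\dots,u_d]$, and isotropy gives $\int\tau_1^2\,d\varphi(u_1)=1/d$. Therefore $\mathbb E\tau_1=Z_{d-1}/(dZ_d)$. By Cauchy–Schwarz, $\int\tau_1\,d\varphi(u_1)\le d^{-1/2}$, so $Z_d\le d^{-1/2}Z_{d-1}$.

Similarly, $[u_1,\dots,u_d]=D_{12}[u_3,\dots,u_d]$. Expanding the square of a $2\times2$ determinant gives $\iint D_{12}^2\,d\varphi(u_1)\,d\varphi(u_2)=2/d^2$. Hence $\mathbb ED_{12}=2Z_{d-2}/(d^2Z_d)$, and Lemma 1.2.2 completes the proof. □

### 1.3 The Objective Function

A basis $U$ divides $\mathbb R^d$ into the $2^d$ cones

$$K_\sigma=\Big\{\sum_j\lambda_ju_j\ \Big|\ \sigma_j\lambda_j\ge0\text{ for all }j\Big\},\qquad\sigma\in\{-1,1\}^d .$$

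If $U$ consists of the normals at a vertex of the arrangement, these are the normal cones of the $2^d$ cells at that vertex.

Let $\gamma$ be a Gaussian measure and put $p_\sigma=\gamma(K_\sigma)$. Let $\sigma^j$ denote $\sigma$ with its $j$-th sign reversed. For $M\ge1$ define

$$\alpha_M(U,\gamma)=\sum_\sigma\min(p_\sigma,1/M),\qquad\beta(U,\gamma)=\frac12\sum_\sigma\sum_j\min(p_\sigma,p_{\sigma^j}).$$

The first quantity will control the number of vertices, and the second the diameter.

Both are unchanged if we apply one invertible linear map to $U$ and $\gamma$ and then rescale the vectors. By Lemma 1.2.1, we may therefore assume in the proofs below that $\varphi$ is isotropic. We then let $\gamma$ be the standard Gaussian measure, draw $c$ from $\gamma$ independently of $U$, and write

$$c=\sum_j\lambda_ju_j .$$

Let $w_j$ be the unit vector orthogonal to all $u_l$ with $l\ne j$, signed so that $u_j\cdot w_j=\tau_j$. Then $\lambda_j=c\cdot w_j/\tau_j$. So, given $U$, $\lambda_j$ is normal with variance $\tau_j^{-2}$.

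**Theorem 1.3.1:** For every direction measure $\varphi$ there is a Gaussian measure $\gamma$ such that a $\varphi$-basis satisfies $\mathbb E\beta(U,\gamma)\ge\sqrt d/\pi$.

**Proof:** Fix $U$ and $j$. The number $\frac12\sum_\sigma\min(p_\sigma,p_{\sigma^j})$ is the least probability of error in guessing the sign of $\lambda_j$ from the signs of the other $\lambda_l$. It is no smaller than the least probability of error when their values are known.

The density of $\lambda$ is proportional to $\exp(-\frac12|\sum_l\lambda_lu_l|^2)$, and $|u_j|=1$. So $\lambda_j$ has conditional variance $1$ given the other values, while its variance is $\tau_j^{-2}$. The best guess is the sign of the conditional mean, whose correlation with $\lambda_j$ is $(1-\tau_j^2)^{1/2}$.

Two centered jointly normal variables with correlation $\cos\theta$ have opposite signs with probability $\theta/\pi$. The error probability is thus $(\arcsin\tau_j)/\pi$, a formula that also holds when $\tau_j=1$. Therefore

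$$\beta(U,\gamma)\ge\frac1\pi\sum_j\tau_j \tag{1}$$

for every basis $U$ of unit vectors and the standard $\gamma$. Now apply Lemma 1.2.3. □

For $\alpha_M$ we need the edge-isoperimetric inequality for the cube (see Hart [6]).

**Lemma 1.3.1:** If $S\subseteq\{-1,1\}^d$ is nonempty, then at most $|S|\log_2|S|$ pairs $(\sigma,j)$ have both $\sigma\in S$ and $\sigma^j\in S$. ▮

**Corollary:** Let $p$ be a probability vector on $\{-1,1\}^d$, and let $H=\{\sigma\mid p_\sigma>1/M\}$. Then

$$\sum_{\sigma\in H}\sum_j\min(p_\sigma,p_{\sigma^j})\le\log_2(2dM).$$

**Proof:** Put $S_t=\{\sigma\mid p_\sigma>t\}$. The left side is the integral, over $t>0$, of the number of pairs $(\sigma,j)$ with $\sigma\in H\cap S_t$ and $\sigma^j\in S_t$. Since $|H|\le M$, the range $t\le1/(dM)$ contributes at most $1$. For larger $t$ we have $|S_t|\le dM$, so the integrand is at most $|S_t|\log_2(dM)$. Finally, $\int_0^\infty|S_t|\,dt=1$. □

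**Theorem 1.3.2:** Let $0<\varepsilon\le1/4$ and $M=\exp(\varepsilon^3\sqrt d/40)$, and let $d$ be sufficiently large in terms of $\varepsilon$ alone. For every direction measure $\varphi$ there is a Gaussian measure $\gamma$ such that a $\varphi$-basis satisfies

$$\mathbb E\alpha_M(U,\gamma)\ge\frac\pi4(1-\varepsilon)^2(1-5\varepsilon^2)^2-\varepsilon .$$

**Proof:** Call the index $j$ *undecided* if $|\lambda_j|\le\varepsilon$ and $|c\cdot u_j|\le1/\varepsilon$. Let $L$ be the number of undecided indices, and put $s=\varepsilon\sqrt{2/\pi}$.

(i) *The mean of $L$.* Given $U$, the probability that $|\lambda_j|\le\varepsilon$ lies between $(1-\varepsilon^2/2)s\tau_j$ and $s\tau_j$. Write $u_j=\tau_jw_j+u'$, with $u'\perp w_j$. Then

$$c\cdot u_j=\tau_j^2\lambda_j+c\cdot u',$$

and $c\cdot u'$ is independent of $\lambda_j$ and has variance at most $1$. By Chebyshev's inequality, $|c\cdot u'|>1/\varepsilon-\varepsilon$ with probability at most $4\varepsilon^2$. Lemma 1.2.3 now gives

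$$(1-5\varepsilon^2)s\rho\le\mathbb EL\le s\rho .$$

In particular, $\mathbb EL\ge\varepsilon\sqrt d/2$.

(ii) *The second moment of $L$.* Fix $U$ and $j\ne l$, and project $c=\sum_i\lambda_iu_i$ onto the plane that defines $D_{jl}$. The projection of $c$ is a standard Gaussian vector of that plane. Its coordinates with respect to the projections of $u_j$ and $u_l$ are $(\lambda_j,\lambda_l)$. So this pair has density at most $D_{jl}/(2\pi)$, and both indices are undecided with probability at most $s^2D_{jl}$. By Lemma 1.2.3,

$$\mathbb EL^2\le\frac4\pi s^2\rho^2+s\rho .$$

The Paley–Zygmund inequality yields

$$\operatorname{Prob}\big[L\ge\varepsilon^2\sqrt d/2\big]\ge\operatorname{Prob}[L\ge\varepsilon\,\mathbb EL]\ge\frac{(1-\varepsilon)^2(1-5\varepsilon^2)^2}{4/\pi+1/(s\sqrt d)} .\tag{2}$$

(iii) *Large cones contain few undecided indices.* Fix $U$. The linear map $c\mapsto c-2\lambda_ju_j$ preserves volume and takes $K_\sigma$ onto $K_{\sigma^j}$. If $j$ is undecided, it increases $|c|^2$ by at most $4+4\varepsilon^2\le5$. Since $e^{5/2}<13$,

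$$\gamma\{c\in K_\sigma\mid j\text{ is undecided}\}\le13\min(p_\sigma,p_{\sigma^j}).$$

Let $B$ be the event that $c$ lies in a cone with $p_\sigma>1/M$. By the corollary above, $\mathbb E[L1_B]\le13\log_2(2dM)$. Hence

$$\operatorname{Prob}\big[B\text{ and }L\ge\varepsilon^2\sqrt d/2\big]\le\frac{26\log_2(2dM)}{\varepsilon^2\sqrt d}\le0.94\,\varepsilon+\frac{26\log_2(2d)}{\varepsilon^2\sqrt d}.\tag{3}$$

By the definition of $\alpha_M$, we have $\mathbb E\alpha_M\ge1-\operatorname{Prob}[B]$. This is at least the right side of (2) minus the right side of (3), which gives the result for large $d$. □

## 2. $d$-ARRANGEMENTS AND THE SIZE OF THE FEASIBILITY SET

### 2.0 Introduction

We now pass from the vertices of the arrangement to its cells. When $n$ is large there are about as many cells as vertices, so an average over vertices becomes an average over cells. After the main theorems, we give two bounds for finite $n$ and then the example.

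### 2.1 Cells and Their Normal Cones

We use the following facts from [1], Sections 2.1 and 2.2. They depend only on general position and on the symmetry of the distribution under reversal of any constraint.

**Lemma 2.1.1:** The arrangement has $\binom nd$ vertices and $F=\sum_{i\le d}\binom ni$ cells, of which $\binom{n-1}d$ are bounded. The program is feasible with probability $P_F(n,d)=F/2^n$. Conditioning on feasibility does not change the distribution of the arrangement, and $X_n$ is then a uniformly chosen cell. ▮

Suppose that a Gaussian measure $\gamma_v$ is attached to each vertex $v$, and let $U_v$ be the basis of unit normals at $v$. For a vertex $v$ of a cell $C$, let $p(v,C)$ be the $\gamma_v$-measure of the normal cone of $C$ at $v$. For a facet $G$ of $C$, let $C^G$ be the cell on the other side of $G$. Define

$$\alpha_M(C)=\sum_{v\in C}\min\big(p(v,C),1/M\big),\qquad\beta(C)=\frac12\sum_G\sum_{v\in G}\min\big(p(v,C),p(v,C^G)\big).$$

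Grouping the terms by vertices gives

$$\sum_C\alpha_M(C)=\sum_v\alpha_M(U_v,\gamma_v),\qquad\sum_C\beta(C)=\sum_v\beta(U_v,\gamma_v).\tag{4}$$

**Lemma 2.1.2:** Let $C$ be a bounded cell whose vertices all carry the same measure $\gamma$. Then

(i) $\alpha_M(C)\le1[f_0(C)\ge\sqrt M\,]+1/\sqrt M$;

(ii) $\beta(C)\le\operatorname{diam}C$.

**Proof:** (i) The normal cones of $C$ tile $\mathbb R^d$, so $\alpha_M(C)\le1$. Also $\alpha_M(C)\le f_0(C)/M$.

(ii) For a facet $G$ of $C$, put $q_G=\sum_{v\in G}p(v,C)$. At a vertex of $G$, the normal cones of $C$ and $C^G$ together make up the normal cone of $G$. As $G$ is bounded, its normal cones tile $\mathbb R^d$. Hence $\sum_{v\in G}p(v,C^G)=1-q_G$, and

$$\beta(C)\le\frac12\sum_G\min(q_G,1-q_G)\le\sum_Gq_G(1-q_G).$$

Let $v$ and $v'$ be the optimal vertices of $C$ for two independent objectives drawn from $\gamma$. The last sum is the expected number of facets that contain $v$ but not $v'$. Since $C$ is simple, a step along an edge leaves exactly one facet. So this number is at most the distance from $v$ to $v'$. □

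The division of each facet between its two cells, in the shares $q_G$ and $1-q_G$, is the kind of fractional orientation used by Haussler, Littlestone and Warmuth [7].

### 2.2 The Number of Vertices and the Diameter

We can now prove the main result.

**Theorem 2.2.1:**

(i) For every $p<\pi/4$ there are $\kappa>0$ and $d_0$, depending only on $p$, with the following property. For $d\ge d_0$ and every distribution satisfying Assumptions 1–3,

$$\liminf_{n\to\infty}\operatorname{Prob}\big[f_0(X_n)\ge\exp(\kappa\sqrt d)\ \big|\ X_n\ne\emptyset\big]\ge p .$$

In particular, one may take $p=3/4$.

(ii) For every $d\ge2$ and every distribution satisfying Assumptions 1–3,

$$\liminf_{n\to\infty}\mathbb E\big[\operatorname{diam}X_n\ \big|\ X_n\ne\emptyset\big]\ge\frac{\sqrt d}\pi .$$

**Proof:** Let $\Psi$ stand for $\alpha_M$ or $\beta$, and let $\theta$ be the corresponding lower bound from Theorem 1.3.2 or Theorem 1.3.1. Fix $\eta>0$.

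The measure supplied by those theorems depends on the location of the vertex. We first make it piecewise constant. Let $U$ and $v$ be as in Lemma 1.1.1, and enumerate the Gaussian measures with rational covariance matrices. The function $\Psi(U,\gamma)$ lies in $[0,d]$ and is continuous in the covariance. So for almost every $x$ there is a first measure $\gamma$ in the list with

$$\mathbb E[\Psi(U,\gamma)\mid v=x]>\theta-\eta/2 .$$

Its index is a measurable function of $x$. After a change on a set that contains $v$ with arbitrarily small probability, this function is constant on each of finitely many boxes and constant outside them. We thus obtain finitely many hyperplanes, called *walls*, and an assignment $x\mapsto\gamma_x$ that is constant on each region cut out by the walls, with

$$\mathbb E\Psi(U,\gamma_v)\ge\theta-\eta .$$

Neither the walls nor the number $J$ of measures used depends on $n$.

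Call a cell *exceptional* if it is unbounded or meets a wall. With probability one, no vertex lies on a wall, and each wall then meets at most $\sum_{i<d}\binom ni$ cells. Together with Lemma 2.1.1, this shows that there are $O(n^{d-1})$ exceptional cells. The normal cones of any one cell have disjoint interiors, so $\sum_{v\in C}p(v,C)\le J$, and hence $\Psi(C)\le dJ$. By (4) and Assumption 1,

$$\frac1F\,\mathbb E\sum_{C\text{ not exceptional}}\Psi(C)\ \ge\ \frac{\binom nd(\theta-\eta)-O(n^{d-1})}F\ \longrightarrow\ \theta-\eta .$$

Lemma 2.1.2 applies to every cell in this sum. Now use Lemma 2.1.1 and let $\eta\to0$. For $\Psi=\beta$ we obtain (ii). For $\Psi=\alpha_M$ we obtain

$$\liminf_{n\to\infty}\operatorname{Prob}\big[f_0(X_n)\ge\sqrt M\ \big|\ X_n\ne\emptyset\big]\ge\frac\pi4(1-\varepsilon)^2(1-5\varepsilon^2)^2-\varepsilon-\frac1{\sqrt M}.$$

For $\varepsilon$ small in terms of $p$, and then $d$ large, this is (i) with $\kappa=\varepsilon^3/80$. □

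The same inequalities apply to a stationary Poisson hyperplane tessellation. We call it *nondegenerate* if the distribution $\varphi$ of its normals is a direction measure. The following facts are in Schneider and Weil [14], Sections 4.4, 10.1 and 10.3.

**Lemma 2.2.1:** In a nondegenerate stationary Poisson hyperplane tessellation:

(i) the hyperplanes are almost surely in general position, and the cells are polytopes;

(ii) the normals at the typical vertex form a $\varphi$-basis, up to signs;

(iii) vertices and cells have the same intensity. Consequently, a nonnegative translation-invariant weight on incident vertex–cell pairs has the same mean sum at the typical vertex as at the typical cell. ▮

**Theorem 2.2.2:** Let $C$ be the typical cell of a nondegenerate stationary Poisson hyperplane tessellation of $\mathbb R^d$. Then $\mathbb E\operatorname{diam}C\ge\sqrt d/\pi$. With $p$, $\kappa$ and $d\ge d_0$ as in Theorem 2.2.1, also

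$$\operatorname{Prob}\big[f_0(C)\ge\exp(\kappa\sqrt d)\big]\ge p .$$

**Proof:** Attach to every vertex the single measure $\gamma$ chosen for $\varphi$ in Section 1.3. By Lemma 2.2.1, $\mathbb E\Psi(C)=\mathbb E\Psi(U,\gamma)$ for $\Psi=\alpha_M$ and for $\Psi=\beta$. Apply Lemma 2.1.2 and Theorems 1.3.1 and 1.3.2. □

### 2.3 Two Bounds for Finite $n$

In this subsection we use the original assumptions of [1] in place of Assumptions 1–3. All entries of $A$ and $b$ are independent and symmetric, with continuous distribution functions. They need not be identically distributed.

**Proposition 2.3.1:** Suppose also that $\mathbb EA_{ij}^2=1$ and $\mathbb E|A_{ij}|\ge\mu>0$ for all $i,j$. If $d\ge3$ and $n\ge d^2$, then

$$\mathbb E[\operatorname{diam}X_n\mid X_n\ne\emptyset]\ge\frac{\mu^4\sqrt d}{1300}-\frac14 .$$

**Proof:** Let $a$ be a row of $A$ and $w$ a fixed unit vector. Then $\mathbb E(a\cdot w)^2=1$. Khintchine's inequality and concavity give

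$$\mathbb E|a\cdot w|\ge2^{-1/2}\,\mathbb E\Big(\sum_ja_j^2w_j^2\Big)^{1/2}\ge2^{-1/2}\sum_jw_j^2\,\mathbb E|a_j|\ge2^{-1/2}\mu .$$

By Paley–Zygmund, $|a\cdot w|\ge\mu/3$ with probability at least $\mu^2/8$. By Markov's inequality, $|a|>4\sqrt d/\mu$ with probability at most $\mu^2/16$. Since $w_j$ depends, up to sign, only on the other rows of the basis, it follows that $\mathbb E\tau_j\ge\mu^4/(192\sqrt d)$ for every choice of $d$ rows.

Attach the standard Gaussian measure to every vertex. The numbers $p(v,C)$ sum to $1$ at each vertex and over each bounded cell. Their total over the unbounded cells is therefore $\binom nd-\binom{n-1}d=\frac dn\binom nd$. By (1), (4) and Lemma 2.1.2,

$$\mathbb E\sum_C\operatorname{diam}C\ge\binom nd\Big(\frac{\mu^4\sqrt d}{192\pi}-\frac{d^2}{2n}\Big).$$

Finally, $F\le2\binom nd$, because $n\ge3d$. □

For $n=2d$, a bound of the form $\exp(\kappa\sqrt d)$ has a much simpler proof. It counts faces in the way that Rademacher and Shu [11] do for neighborly polytopes.

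**Proposition 2.3.2:** If $n=2d$ and $1\le k<d$, then, given feasibility, $f_0(X_n)\ge2^{k-1}$ with probability at least $1-2k/\sqrt d$.

**Proof:** A given set of $k$ constraints is tight at some feasible point with probability $P_F(2d-k,d-k)$. For $N>d$,

$$P_F(N,D)-P_F(N-1,D-1)=2^{-N}\binom{N-1}D\le\frac1{2\sqrt d}.$$

Since $P_F(2d,d)\ge1/2$, the set fails to be tight with conditional probability at most $k/\sqrt d$. By Markov's inequality, with the stated probability at least half of all $k$-sets are tight at a feasible point, and hence at a vertex. Each vertex accounts for $\binom dk$ such sets, and $\binom{2d}k\ge2^k\binom dk$. □

### 2.4 A Tessellation with Few Vertices in Almost Every Cell

By Lemma 2.2.1, the typical cell always has $2^d$ vertices on average. We now show that Theorem 2.2.2 nevertheless fails if $\sqrt d$ is replaced by any power of $d$ above $d^{2/3}$. In this subsection, $K_1,K_2,\dots$ are absolute constants, and "almost always" means with probability tending to one as $d\to\infty$.

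**Theorem 2.4.1:** For each $d$ there is a nondegenerate stationary Poisson hyperplane tessellation of $\mathbb R^d$, with $d+\lceil d^{2/3}\rceil$ directions, such that its typical cell almost always has at most $\exp(K_1d^{2/3}\log^2d)$ vertices.

**Proof:** Put $m=\lceil d^{2/3}\rceil$ and $N=d+m$. Let $\Gamma$ be an $m\times N$ matrix of independent standard normal entries, with columns $g_1,\dots,g_N$. Divide $\mathbb R^N$ into boxes by placing independent Poisson processes of rate one on the coordinate axes. Our tessellation is the one induced on the $d$-dimensional space $\ker\Gamma$. It suffices to prove the bound jointly over $\Gamma$ and the typical cell, since we can then fix a suitable $\Gamma$.

(i) *The typical cell.* The typical box is $[0,\ell]=\prod_i[0,\ell_i]$, with independent standard exponential sides. Its translate by $z$ meets $\ker\Gamma$ exactly when $t=-\Gamma z$ belongs to the zonotope $Q=\Gamma[0,\ell]$. By stationarity (Campbell's theorem), the typical cell is therefore a translate of

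$$C=\{x\in[0,\ell]\mid\Gamma x=t\},$$

where the distribution of $\ell$ is weighted by $\operatorname{vol}Q$ and, given $\ell$, the point $t$ is uniform in $Q$.

Now $\operatorname{vol}Q=\sum_{|S|=m}|\det\Gamma_S|\prod_{i\in S}\ell_i$. So we may generate $\ell$ as follows. Take independent standard exponentials $\ell_i^0$, independent of $\Gamma$. Choose $S$ with probability proportional to $|\det\Gamma_S|$, and add a further independent standard exponential to each coordinate in $S$.

In particular, $\ell_i\ge\ell_i^0$. Almost always, $|\ell|\le3\sqrt N$, $\|\Gamma\|\le2\sqrt N$, and $\ell_i^0|g_i|\le N$ for all $i$.

(ii) *The cell lies near a corner of its box.* Put $\eta=(\log d)/m$, and shrink $Q$ about its center by the factor $1-\eta$. The point $t$ lies in the shrunken body with probability $(1-\eta)^m\le1/d$. If it does not, some unit vector $y$ separates it from that body.

Let $x^*$ be a corner of $[0,\ell]$ that maximizes $y\cdot\Gamma x$. The width of $Q$ in direction $y$ is $\sum_i|g_i\cdot y|\,\ell_i\le\|\Gamma\|\,|\ell|\le6N$. Hence every $x\in C$ satisfies

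$$\sum_i|g_i\cdot y|\,|x_i-x_i^*|=y\cdot(\Gamma x^*-t)\le3\eta N .\tag{5}$$

(iii) *Few coordinates can be moved cheaply.* Put $\delta=m/N$. We claim that almost always, for every unit vector $y$, at most $K_2m\log N$ indices satisfy $\ell_i^0|g_i\cdot y|\le\delta$.

For fixed $y$, the events $\ell_i^0|g_i\cdot y|\le2\delta$ are independent. Each has probability at most $\mathbb E\min(1,2\delta/\ell_i^0)\le K_3\delta\log N$. If $K_2\ge6K_3$, Chernoff's bound shows that more than $K_2m\log N$ of them occur with probability at most $2^{-K_2m\log N}$.

For large $K_2$ we can take a union bound over an $N^{-2}$-net of the unit sphere with at most $(3N^2)^m$ points. Moving $y$ to the nearest net point changes $\ell_i^0g_i\cdot y$ by at most $1/N\le\delta$. This proves the claim.

(iv) *Counting the vertices.* Let $x$ be a vertex of $C$, and let $I$ be the set of indices with $0<x_i<\ell_i$. The columns $g_i$ with $i\in I$ are linearly independent, so $|I|\le m$. Let $R$ be the set of indices with $|x_i-x_i^*|=\ell_i$. The pair $(I,R)$ determines $x$. By (5) and (iii),

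$$|R|\le K_2m\log N+\frac{3\eta N}\delta\le K_4d^{2/3}\log d .$$

Thus $f_0(C)\le(N+1)^{m+K_4d^{2/3}\log d}$, which is the required bound. □

## 3. FINAL REMARKS

Several questions remain.

(1) For tessellations, Theorems 2.2.2 and 2.4.1 place the least possible median of $\log f_0$ between $\kappa\sqrt d$ and $d^{2/3+o(1)}$. Which exponent is correct? Our example has finitely many directions, so it is not itself a linear program satisfying Assumption 2.

(2) Can the probability in Theorem 2.2.1 be brought arbitrarily close to one by decreasing $\kappa$? The number $\pi/4$ comes from Lemma 1.2.2, in which equality holds for the uniform measure on the sphere. A better estimate of the second moment of $L$ is therefore unlikely to help.

(3) Theorem 2.2.1 gives no rate of convergence in $n$, and Section 2.3 covers only two special cases. Do both bounds hold, up to constants, for every arrangement of $n\ge2d$ hyperplanes in general position?

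(4) Is the expected diameter always at least a constant times $d$? By step (iv) above, any two vertices of our example almost always share all but $O(d^{2/3}\log d)$ of their facets. For tessellations, a linear bound would thus need more than a count of the facets that a path has to leave.
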